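# Rebates and Logarithmic Regret in Truthful Bandit Auctions: A Tight Tradeoff via Sequential Counterfactual Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

A pay-per-click auction must learn click rates while giving advertisers a reason to bid truthfully. Randomized mechanisms can do so with the regret of the best bandit algorithms: $\tilde O(\sqrt T)$ in the worst case and $O(\log T)$ when there is a clear winner. The known construction occasionally pays very large rebates, and Babaioff, Kleinberg and Slivkins asked what can be achieved without them. We prove that rebates are necessary for this pair of guarantees and determine how large they must be. Suppose a truthful mechanism for at least three advertisers has worst-case regret $R=o(T)$ and rebates at most $B-1$ times the declared value of the clicks. Then its regret is $\tilde\Omega(T/(BR))$ on *every* fixed instance with a unique winner, positive bids and click rates in $(0,1)$. One ex-post truthful mechanism matches our lower bound instance by instance, up to logarithmic factors and the usual exploration cost. Thus logarithmic regret and near-optimal worst-case regret can coexist only when $B=\tilde\Omega(\sqrt T)$, and this size suffices. With two advertisers and truthfulness in expectation over clicks, polylogarithmic regret needs no rebates.

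## 1 Introduction

Bandit algorithms often allocate resources among parties who hold private information. In a pay-per-click auction, each of $k$ advertisers reports a value per click, and a platform chooses one ad in each of $T$ rounds without knowing the click rates. Its welfare loss, or regret, is judged against two benchmarks. Without incentives, one algorithm achieves $O(\sqrt{kT\log T})$ in the worst case and $O(k\log T/\delta)$ when the best ad leads by $\delta$ (Auer et al., 2002).

Truthful prices depend on what an advertiser would have received at lower bids, and hence on clicks that were never observed. Consider three ads worth $0.6$, $0.4$ and $0.2$ per impression. A learning algorithm drops the last two after $O(\log T)$ impressions. Whether an auction can do the same depends on how it may charge.

1. *Deterministic prices.* Under mild conditions, exploration must be separated from exploitation. Worst-case regret is then $R=\Omega(T^{2/3})$, and some instances with a constant gap have regret roughly $(T/R)^2$ or more (Babaioff et al., 2014).
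2. *Random prices with rebates.* Babaioff et al. (2015) meet both benchmarks by resampling bids. If rebates are limited to $B-1$ times the declared value, their regret bound acquires a term of order $T/B$. Their logarithmic guarantee therefore uses $B$ nearly linear in $T$.
3. *Random prices without rebates.* The advertiser pays between zero and the declared value on every run. Babaioff et al. (2015, Section 9) ask "what welfare loss can be achieved if no rebates (i.e., no positive transfers) are allowed?"

We answer this question for the two benchmarks jointly, for every rebate limit and every $k\ge3$. Two effects drive the answer. First, the winner's expected payment is approximately $T$ times the *maximum* worth of the other ads. A bounded random payment can reproduce the corner of this function only if tied losers are sampled often. Second, truthfulness prevents a loser from receiving fewer impressions when it raises its bid. The cost at ties therefore spreads to instances without ties. In the example, the second ad must be shown often because a lower bid would have tied it with the third.

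**Contributions** (i) We prove a lower bound on each regular instance in terms of the rebate limit and the worst-case regret. In particular, a rebate-free truthful mechanism with $\tilde O(\sqrt T)$ worst-case regret has $\tilde\Omega(\sqrt T)$ regret even in the example above. (ii) We construct an exactly ex-post truthful mechanism with a matching bound, including the dependence on $k$. (iii) We deduce that, for fixed $k\ge3$, the smallest rebate factor compatible with both benchmarks is $\tilde\Theta(\sqrt T)$. (iv) We show that the lower bound fails for two agents.

**Related Work on Bandit Mechanisms** The model is due to Babaioff et al. (2014) and Devanur and Kakade (2009). Wilkens and Sivan (2012) prove that bid resampling is optimal among generic reductions. As Babaioff et al. (2014) point out, this leaves the tradeoff for bandit mechanisms open. Kandasamy et al. (2023) and Chen et al. (2026) bound the cost of learning payments for other objectives or for restricted payment rules. A recent preprint (arXiv:2612.32604) gives a monotone allocation with adversarial regret $O(\sqrt{kT\log 2k})$, which concerns the first benchmark alone. We know of no earlier proof that rebates are needed for logarithmic regret.

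Our allocation takes reserved rounds and nested confidence intervals from the NewCB rule of Babaioff et al. (2015). We base decisions on a recursively constructed state that is the same in all counterfactual worlds. Wang et al. (2025) use this device for counterfactually fair policies, with a sensitive attribute in place of the bid. Random estimates of payments go back to Archer et al. (2004). Our estimator combines nested bounds (Łatuszyński et al., 2011) with random truncation (Rhee and Glynn, 2015). The principle that cheap bounded estimators have smooth means is familiar from Bernoulli factories (Nacu and Peres, 2005).

**Paper organization** Section 2 describes the model, and Section 3 defines the incentive and payment constraints. Section 4 states the lower bound. Section 5 presents the mechanism and its guarantees. Section 6 discusses what remains open. Proofs are in the Supplementary Materials.

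## 2 Preliminaries

### 2.1 Bandit auctions

There are $k\ge2$ agents and $T\ge k$ rounds. Agent $j$ has a value per click $v_j\in[0,1]$ and submits one bid $b_j\in[0,1]$. A *realization* is an array $\rho_t(j)\in\{0,1\}$ recording whether $j$ would be clicked in round $t$. In each round, the mechanism shows one agent and observes only that agent's entry.

At the end, agent $j$ has $K_j$ clicks, pays $P_j$, and has utility $v_jK_j-P_j$. Payments may depend on the bids, the random seed and all observed clicks.

### 2.2 Regret and gaps

An *instance* is a pair $(b,\mu)\in[0,1]^k\times[0,1]^k$, with independent clicks $\rho_t(j)\sim\mathrm{Bernoulli}(\mu_j)$. Put $s_j=b_j\mu_j$ and, for the analysis only, label agents so that $s_1\ge\dots\ge s_k$. For $j\ge2$ and $\eta>0$, define
$$\Delta_j=s_1-s_j,\qquad \delta=\Delta_2,\qquad \gamma_j=s_2-s_j,\qquad \Gamma(\eta)=\sum_{j=2}^k\frac{\Delta_j}{\gamma_j+\eta}.$$
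Thus $\gamma_j$ is the gap to the runner-up. Since $\gamma_2=0$, we have $\delta/\eta\le\Gamma(\eta)\le k/\eta$.

Let $N_j$ be the expected number of impressions of agent $j$. The regret is $\mathrm{Reg}=\sum_{j\ge2}\Delta_jN_j$, and the *worst-case regret* is its supremum over instances.

**Assumption 1 (Regularity).** For some $a\in(0,1/2]$, all bids lie in $[a,1]$ and all click rates lie in $[a,1-a]$. Moreover, $\delta>0$.

**Remark 1.** This assumption specifies the instances on which we prove the lower bound. Our mechanisms satisfy their incentive, payment and worst-case guarantees without it.

## 3 Truthfulness with Limited Rebates

**Definition 1 (Truthfulness).** A mechanism is *ex-post truthful* if, for every realization and all bids of the others, bidding $v_j$ maximizes agent $j$'s expected utility over the seed. It is *stochastically truthful* if this holds for every $\mu$, with the expectation also taken over clicks.

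The first property implies the second.

**Definition 2 (Rebate factor).** For $B\ge1$, a mechanism is *$B$-bounded* if on every run
$$-(B-1)b_jK_j\le P_j\le b_jK_j\qquad\text{for all }j.$$
It is *rebate-free* if it is $1$-bounded.

The transformation of Babaioff et al. (2015) with resampling probability $1/B$ is $B$-bounded.

We use the payment formula of Myerson (1981) and Archer and Tardos (2001). Fix a realization and the other bids, and let $p_t(u)$ be the probability that agent $i$ is shown in round $t$ when it bids $u$. Suppose that every $p_t$ is nondecreasing and that the price $\pi_t$ of a click satisfies
$$\mathbb E[\mathbf 1\{i\text{ shown at }t\}\,\pi_t]=b_ip_t(b_i)-\int_0^{b_i}p_t(u)\,du.\tag{1}$$
The expected utility is then $\sum_t\rho_t(i)[(v_i-b_i)p_t(b_i)+\int_0^{b_i}p_t]$. It is maximized at $b_i=v_i$, so the mechanism is ex-post truthful.

## 4 Characterizing the Cost of Limited Rebates

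**Theorem 1 (Lower bound on every regular instance).** *Let $k\ge3$. Consider a stochastically truthful, $B$-bounded mechanism with worst-case regret at most $R\in[1,T]$, and put $\eta=(R/T)(3+\log_2(T/R))$. On every instance satisfying Assumption 1,*
$$N_j\ge\frac{a^5}{64B(\gamma_j+\eta)}\qquad\text{for each }j\ge2\text{ with }\gamma_j+\eta\le\frac{a^3\delta}8.\tag{2}$$
*Consequently,*
$$\mathrm{Reg}\ge\frac{a^5}{64B}\Big(\Gamma(\eta)-\frac{9k}{a^3}\Big).\tag{3}$$

On a fixed instance with $R=o(T)$, inequality (2) eventually applies to the runner-up. It must be shown $\tilde\Omega(T/(BR))$ times, however far it trails the winner.

**Remark 2.** The proof also covers mechanisms in which a misreport gains at most $\lambda$ in expectation. For these, (2) holds for $j\ge3$ with $\eta=(R+\lambda)(3+\log_2(T/R))/T$. When $s_2=s_3$, even an incentive error as large as $R$ does not remove the cost.

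## 5 Truthful Learning with Limited Rebates

The mechanism has two parts. An allocation rule observes the counterfactual state to a random depth. A pricing rule then converts this partial knowledge into exactly unbiased, bounded prices.

Fix $\varepsilon\in(0,1]$, and set
$$L=\lceil\log_8(1/\varepsilon)\rceil,\qquad r_\ell=8^{-\ell},\qquad n_\ell=\lceil16r_\ell^{-2}\ln T\rceil.$$
Phase $\ell\in\{1,\dots,L\}$ has $kn_\ell$ rounds, with $n_\ell$ reserved for each agent by a fixed schedule. The remaining rounds form phase $L+1$, which has no reservations. If the horizon ends earlier, the schedule is cut short.

Let $\hat\mu_j^\ell$ be the average of $\rho_t(j)$ over the rounds reserved for $j$ in phase $\ell$, *whether or not $j$ is shown in them*. Write $\operatorname{clip}(z;I)$ for the point of an interval $I$ nearest to $z$. Starting from $q_j^0=0$, define
$$q_j^\ell=\operatorname{clip}\Big(\sqrt{\hat\mu_j^\ell}-\frac{r_\ell}2;\ [q_j^{\ell-1},\,q_j^{\ell-1}+r_{\ell-1}-r_\ell]\Big),\qquad x_j^\ell=\sqrt{b_j}\,q_j^\ell.$$
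The state $q^\ell$ does not depend on the bids. We call $x_j^\ell$ the *index* of $j$ at level $\ell$. For every realization,
$$0\le x_j^\ell-x_j^m\le r_m-r_\ell\qquad(m\le\ell).\tag{4}$$
The same inequalities hold for each order statistic of the indices of a fixed set of agents.

Let $F_\ell$ and $S_\ell$ be the largest and second-largest indices. The *leader* is the agent with index $F_\ell$, with ties broken in a fixed order. Define
$$\alpha_\ell=\min\Big\{1,\frac{8r_\ell}{BF_\ell}\Big\},\qquad\beta_\ell=\min\Big\{1,\frac{8r_\ell}{S_\ell}\Big\},$$
with value $1$ when the denominator vanishes.

> **Algorithm 1: Allocation with random exploration depth**
>
> 1. Draw independent $U,U'$ uniformly from $[0,1]$, once.
> 2. In phase $\ell+1\le L$, agent $j$ is *sampled* if at least one of the following holds:
>    - (i) $x_j^\ell+r_\ell\ge F_\ell$;
>    - (ii) $x_j^\ell+r_\ell\ge S_\ell$ and $U\le\alpha_\ell$;
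>    - (iii) $U\le\alpha_\ell$ and $U'\le\beta_\ell$.
> 3. Sampled agents receive their reserved rounds. The level-$\ell$ leader receives the other rounds of phase $\ell+1$.
> 4. The level-$L$ leader receives all of phase $L+1$.

**Remark 3.** Condition (i) finds the winner. Condition (ii) samples possible runners-up in order to price the winner's clicks. These samples depend on bids and must themselves be priced, which is the purpose of (iii).

**Lemma 1 (Observability).** *Algorithm 1 can be run using only observed clicks. At the end of phase $\ell\in\{1,\dots,L\}$, the mechanism knows:*

*(a) $F_\ell$, the leader, and the identity and past states of every agent with $x_j^\ell+r_\ell\ge F_\ell$;*

*(b) if $U\le\alpha_{\ell-1}$, also $S_\ell$ and the same information for every agent with $x_j^\ell+r_\ell\ge S_\ell$;*

*(c) if $U\le\alpha_{\ell-1}$ and $U'\le\beta_{\ell-1}$, all states up to level $\ell$.*

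The pricing routine estimates a number $D$ from approximations $D_1,\dots,D_n$, where $D_m$ is available on an event $E_m$. Assume $E_1\supseteq\dots\supseteq E_n\supseteq E_{n+1}=\emptyset$, and let $e_m=\mathbb P(E_m)$.

> **Algorithm 2: Bounded sequential debiasing**
>
> 1. If $E_1$ fails, return $0$. Otherwise, let $E_M$ be the last event that occurs.
> 2. Set $g_0=0$. For $m=1,\dots,M$, set $g_m=\operatorname{clip}(D_m;[g_{m-1},\,g_{m-1}+B(e_m-e_{m+1})])$.
> 3. Return $\hat D=(g_M-g_{M-1})/(e_M-e_{M+1})$, with $0/0=0$.

**Lemma 2 (Bounded debiasing).** *If $0\le D\le Be_1$ and $0\le D-D_m\le Be_{m+1}$ for all $m$, then $\hat D\in[0,B]$ and $\mathbb E\hat D=D$.*

Supplement B specifies the inputs to Algorithm 2. Each resulting price uses only earlier phases, so it can be posted before the click.

### 5.1 Theoretical analysis

**Theorem 2 (Truthfulness and regret bound).** *Let $k\ge2$, $B\ge1$ and $\sqrt{k\ln T/T}\le\varepsilon\le1$. With the prices of Supplement B, Algorithm 1 is ex-post truthful and $B$-bounded. For an absolute constant $C_0\ge4$, its worst-case regret is at most $C_0\varepsilon T$. On every instance with $\delta>4\varepsilon$,*
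$$\mathrm{Reg}\le\frac{C_0k\ln T}{\delta}+\frac{C_0\ln T}{B}\min\Big\{\frac k\varepsilon,\ \frac{\Gamma(\varepsilon)\ln T}{\sqrt{s_1}}\Big\}.\tag{5}$$

The first term in (5) is the usual cost of finding the winner. The second is the cost of pricing, and Theorem 1 shows that it is unavoidable.

**Corollary 1 (Tight tradeoff).** *Let $k\ge3$ and $C_0\sqrt{kT\ln T}\le R\le T$. Fix an instance satisfying Assumption 1 with $\delta>R/T$. Let $\mathrm{Reg}^*$ be the infimum of its regret over truthful $B$-bounded mechanisms with worst-case regret at most $R$. For either notion of truthfulness,*
$$\frac{c\,\Gamma(R/T)}{B\ln T}-Ck\ \le\ \mathrm{Reg}^*\ \le\ \frac{C\,\Gamma(R/T)\ln^2T}{B}+\frac{Ck\ln T}{\delta},$$
*where $c,C>0$ depend only on $a$. One mechanism attains the upper bound on all such instances.*

This follows from (3) and from (5) with $\varepsilon=R/(C_0T)$, since $\Gamma(z\eta)\ge\Gamma(\eta)/z$ for $z\ge1$ and $\sqrt{s_1}\ge a$.

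Two cases deserve attention. For $B=1$, the optimal regret on a fixed instance is $\tilde\Theta(T/R)$, roughly the square root of the deterministic bound. For $\varepsilon=\sqrt{k\ln T/T}$ and $B=1/\varepsilon$, Theorem 2 gives regret $O(\min\{\sqrt{kT\ln T},\,k\ln T/\delta\})$ on all instances; when $\delta\le4\varepsilon$, use $\varepsilon T\le4k\ln T/\delta$. For fixed $k\ge3$, inequality (2) shows that these guarantees require $B=\tilde\Omega(\sqrt T)$.

Finally, the third agent in Theorem 1 cannot be dropped.

**Theorem 3 (Two agents).** *Let $k=2$ and fix $a\in(0,1/2]$. For all sufficiently large $T$, there is a stochastically truthful, rebate-free mechanism with worst-case regret $O(\sqrt T\ln T)$ whose regret is $O(\ln^2T/\delta)$ whenever $\mu_1,\mu_2\ge a$. The constants depend only on $a$.*

## 6 Discussion

For three or more agents, we have determined the tradeoff among rebate size, worst-case regret and regret on a given regular instance, up to logarithmic factors and the usual exploration term. Three limitations remain.

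**Two agents** Theorem 3 uses the same notion of truthfulness as Theorem 1. We do not know whether it extends to ex-post truthfulness, for which Theorem 2 is our best bound.

**Logarithmic factors** The pricing terms in Corollary 1 differ by $O(\ln^3T)$. We have not optimized this factor or the dependence on $a$.

**Payment variance** Definition 2 limits payments on every run. Babaioff et al. (2015) also ask about limits on their variance, which we do not address.

# Supplementary Materials

Supplement A proves Theorem 1. Supplement B proves Lemmas 1 and 2 and the incentive and payment claims of Theorem 2. Supplement C proves its regret bounds. Supplement D proves Theorem 3.

## A Proof of Theorem 1

We allow an incentive error $\lambda\ge0$ and use the $\eta$ of Remark 2. Only the step for the runner-up needs $\lambda=0$.

**Bound the winner's utility.** Consider any instance with $\mu_1>0$ and $s:=\max_{j\ne1}s_j\le s_1$. For $y\in[0,s_1]$, let $N(y)$ and $V(y)$ be agent 1's expected impressions and utility when its value and bid both equal $y/\mu_1$. We claim that
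$$|V(s_1)-T(s_1-s)|\le\eta T.\tag{A.1}$$

Definition 2 gives $V(0)=0$ and $V\ge0$. For $y<y'$, the two incentive constraints give
$$(y'-y)N(y)-\lambda\le V(y')-V(y)\le(y'-y)N(y')+\lambda.\tag{A.2}$$
The worst-case regret bound gives $(s-y)N(y)\le R$ for $y\le s$, and $(y-s)(T-N(y))\le R$ for $y\ge s$.

Cut $[0,s]$ at those points $s-2^mR/T$, $m\ge0$, that lie in its interior. There are at most $n=2+\log_2(T/R)$ pieces. Each piece $[y,y']$ has length at most $\max\{R/T,s-y'\}$, so (A.2) gives $V(y')-V(y)\le R+\lambda$. One further step from $s$ to $s_1$ yields
$$V(s_1)\le n(R+\lambda)+T(s_1-s)+\lambda.$$

Similarly, cut $[s,s_1]$ at the points $s+2^mR/T$. Each of its at most $n$ pieces has length at most $\max\{R/T,y-s\}$, so $V(y')-V(y)\ge T(y'-y)-R-\lambda$. Summing and using $V(s)\ge0$ proves (A.1).

**Bound the curvature of a bounded statistic.** Fix the bids and all click rates except $\mu_j=x\in(0,1)$. Let $W\in[0,BT]$ be a function of the seed and the observed clicks, and write $f(x)=\mathbb E_xW$. For $0<h\le\min\{x,1-x\}$, we claim that
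$$2f(x)-f(x+h)-f(x-h)\le\frac{2BTh^2}{x(1-x)}N_j,\tag{A.3}$$
where $N_j$ is evaluated at $x$.

Let $\xi_t=h/x$ if $j$ is shown and clicked in round $t$. Let $\xi_t=-h/(1-x)$ if it is shown and not clicked, and $\xi_t=0$ otherwise. The likelihood ratios of the run under $x\pm h$ relative to $x$ are $\Lambda_\pm=\prod_t(1\pm\xi_t)\ge0$. Since $\Lambda_+\Lambda_-=\prod_t(1-\xi_t^2)\in[0,1]$,
$$2-\Lambda_+-\Lambda_-\le2-2\sqrt{\Lambda_+\Lambda_-}\le2(1-\Lambda_+\Lambda_-)\le2\sum_t\xi_t^2.$$
Multiply by $W$ and take expectations under $x$. Given the past and that $j$ is shown, $\xi_t^2$ has mean $h^2/(x(1-x))$. This proves (A.3).

**Bound $N_j$ for $j\ge3$.** This step uses only $b_j\ge a^2$, rather than $b_j\ge a$. Put $d=2\gamma_j+8\eta$ and $h=d/b_j$. The condition in (2) gives $d\le a^3\delta$, so $h\le a$ and $s_j+d\le s_1$.

At click rates $\mu_j-h$, $\mu_j$ and $\mu_j+h$, the largest competing worth for agent 1 is respectively $s_2$, $s_2$ and $s_2+d-\gamma_j$. Take $W=b_1K_1-P_1$, which lies in $[0,BT]$ by Definition 2. Applying (A.1) to the three instances gives
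$$2f(\mu_j)-f(\mu_j+h)-f(\mu_j-h)\ge T(d-\gamma_j)-4\eta T=Td/2.$$
Since $h\le d/a^2$ and $\mu_j(1-\mu_j)\ge a/2$, inequality (A.3) bounds the left side by $4BTd^2N_j/a^5$. Hence
$$N_j\ge\frac{a^5}{8Bd}\ge\frac{a^5}{64B(\gamma_j+\eta)}.$$

**Bound $N_2$.** Lower agent 2's bid to $b_2'=s_3/\mu_2\in[a^2,b_2]$. Agents 2 and 3 are now tied, and the winner's gap is at least $\delta$. Exchange their labels and apply the preceding step. It shows that the original agent 2 receives at least $a^5/(64B\eta)$ expected impressions at bid $b_2'$. With $\lambda=0$, inequality (A.2) applied to this agent shows that its expected impressions are nondecreasing in its bid. This proves (2) for $j=2$.

**Sum over agents.** If $j$ fails the condition in (2), then
$$\frac{\Delta_j}{\gamma_j+\eta}=\frac{\gamma_j+\delta}{\gamma_j+\eta}\le1+\frac8{a^3}\le\frac9{a^3}.$$
Multiplying (2) by $\Delta_j$ and summing over the remaining agents proves (3). ∎

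## B Proof of Theorem 2: Prices and Truthfulness

**Proof of Lemma 1.** By (4), the quantities $x_j^\ell+r_\ell$, $\alpha_\ell$ and $\beta_\ell$ are nonincreasing in $\ell$, while $F_\ell$ and $S_\ell$ are nondecreasing. Each of (i)–(iii), if true at one level, is therefore true at all earlier levels. An agent sampled in phase $\ell$ was thus sampled in all earlier phases, and its states through level $\ell$ are known.

We use induction on the phase. Everyone is sampled in phase 1. An agent with $x_j^\ell+r_\ell\ge F_\ell$ satisfied (i) at level $\ell-1$ and was sampled in phase $\ell$. These agents include all those with the largest index, so $F_\ell$ is the largest observed index. This proves (a). The same argument with (ii) and the two largest indices proves (b). Condition (iii) gives (c).

Now $\alpha_\ell$ is known. If $U>\alpha_\ell$, only (i) matters in the next phase, and (a) suffices. Otherwise $U\le\alpha_{\ell-1}$, and (b) suffices to evaluate all three conditions. ∎

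**Proof of Lemma 2.** The range of $\hat D$ is immediate. We show by induction that $D-Be_{m+1}\le g_m\le D$, which holds for $m=0$ by assumption. For $m\ge1$,
$$g_m\le\max\{g_{m-1},D_m\}\le D,\qquad g_m\ge\min\{D_m,\,g_{m-1}+B(e_m-e_{m+1})\}\ge D-Be_{m+1}.$$
Thus $g_n=D$, and $\mathbb E\hat D=\sum_m(g_m-g_{m-1})=D$. ∎

We now construct prices satisfying (1). Fix a realization, an agent $i$, the other bids, and a round in phase $\ell+1$. All probabilities below are over $U,U'$.

Write $r=r_\ell$, $q=q_i^\ell$ and $x=\sqrt{b_i}\,q$. Let $Y_m\ge Z_m$ be the two largest level-$m$ indices among the *other* agents, with $Z_m=0$ if $k=2$. Put $Y=Y_\ell$ and $Z=Z_\ell$. None of $q,Y_m,Z_m$ depends on $b_i$. Define
$$\alpha(z)=\min\Big\{1,\frac{8r}{Bz}\Big\},\qquad\beta(z)=\min\Big\{1,\frac{8r}z\Big\},\qquad\psi_w(z)=1-\min\{1,z_+/w\}^2.$$
For $w>0$, the function $\psi_w$ is nonincreasing and $(2/w)$-Lipschitz. We repeatedly use $r\le r_m/8$ for $m<\ell$.

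**Counterfactual allocation.** A bid $u$ gives agent $i$ the index $y=\sqrt u\,q$. There are three types of round.

*Type 1: reserved for $i$.* Condition (i) holds exactly when $y\ge Y-r$, and otherwise $F_\ell=Y$. The index condition in (ii) holds exactly when $y\ge Z-r$, and otherwise $S_\ell=Z$. Thus $i$ is shown with probability
$$\begin{cases}\alpha(Y)\beta(Z),&y<Z-r,\\ \alpha(Y),&Z-r\le y<Y-r,\\ 1,&y\ge Y-r.\end{cases}$$
With $G=(1-\beta(Z))(Z-r)_+^2$ and $q>0$, the right side of (1) equals
$$q^{-2}\Big[(1-\alpha(Y))(Y-r)_+^2\,\mathbf 1\{x\ge Y-r\}+\alpha(Y)\,G\,\mathbf 1\{x\ge Z-r\}\Big].\tag{B.1}$$

*Type 2: reserved for $j\ne i$.* Agent $i$ is shown exactly when it leads and $j$ is not sampled. When $i$ leads, $F_\ell=y$ and $S_\ell=Y$. Put $\theta=\max\{Y,x_j^\ell+r\}\in[Y,Y+r]$. Put $\kappa=1$ if $x_j^\ell+r\ge Y$, and $\kappa=\beta(Y)$ otherwise. The probability is $0$ for $y<\theta$ and $1-\kappa\alpha(y)$ for $y>\theta$. At $y=\theta$, one of these two formulas applies.

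*Type 3: in phase $L+1$.* The probability is $0$ for $y<Y$ and $1$ for $y>Y$.

In each type the probability is nondecreasing in $u$. If $x=0$, it is constant on $[0,b_i]$, and we charge zero. Assume from now on that $x>0$, so $\ell\ge1$.

**Estimate $G$.** Suppose $x\ge Z-r$, or equivalently $x+r\ge S_\ell$. Let $w=\min\{x,Y\}$. We construct $\hat G\in[0,w^2]$ with mean $G$. Its only randomness is $U'$, and it is observable whenever $U\le\alpha_{\ell-1}$.

We have $w\ge Z-r$ and $w\ge S_\ell-r$. If $w=0$, take $\hat G=G=0$. Otherwise put
$$H=1-G/w^2=\beta(Z)+(1-\beta(Z))\psi_w(Z-r)\in[0,1].$$
Use the events $\{U'\le\beta_{m-1}\}$ for $1\le m\le\ell$, of which the first has probability one. Take $H_\ell=H$, and $H_m=\psi_w(Z_m+r_m)$ for $m<\ell$. By (4), $Z_m\le Z\le Z_m+r_m$. Hence, for $m<\ell$,
$$0\le H-H_m\le\frac{\beta(Z)Z}{w}+\frac{2(r_m+r)}w\le\frac{2r_m+10r}{w}\le\frac{4r_m}w.$$
If $\beta_m<1$, then $S_m>8r_m$. This gives $w\ge S_m/2$, so the error is at most $8r_m/S_m=\beta_m$. If $\beta_m=1$, the error is trivially at most $\beta_m$.

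Lemma 2, with $1$ in place of $B$, gives an unbiased $\hat H\in[0,1]$. Set $\hat G=w^2(1-\hat H)$. When $U\le\alpha_{\ell-1}$, Lemma 1(b) supplies $w$ and the $\beta_m$. Lemma 1(c) supplies each $Z_m$ that Algorithm 2 reads.

**Prices for a non-leader.** Only Type 1 can occur. Here $Y=F_\ell$ is known, and $\alpha(Y)=\alpha_\ell$. When $i$ is shown, its price is

- $(Y-r)_+^2/q^2$ if $U>\alpha_\ell$;
- $\hat G/q^2$ if $U\le\alpha_\ell$ and $x+r\ge S_\ell$;
- zero otherwise.

In the first case, being shown implies $x\ge Y-r$. Since $x^2/q^2=b_i$, all these prices lie in $[0,b_i]$. They are observable by Lemma 1. By independence of $U$ and $U'$, their expectation is (B.1).

**Prices for the leader: the target.** Now $x=F_\ell\ge Y=S_\ell$. We will charge $b_i(1-\hat D)$, where $\hat D\in[0,B]$ vanishes when $i$ is not shown and has mean $D$, defined as follows.

For Type 1, the leader is always shown. Condition on $U'$ and put
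$$\Pi=(1-\alpha(Y))(Y-r)_+^2+\alpha(Y)\hat G,\qquad D=1-\Pi/x^2.$$
The average of $b_i(1-D)$ over $U'$ is (B.1). Also,
$$0\le Y^2-\Pi\le2rY+\alpha(Y)Y^2\le10rx.$$

For Type 2, there is nothing to charge if $j$ satisfies (i), because $i$ is then never shown at any bid up to $b_i$. Otherwise $\theta\le x$, and we put
$$D=\frac1{b_i}\int_0^{b_i}p_t(u)\,du=\int_\theta^x(1-\kappa\alpha(y))\frac{2y}{x^2}\,dy.$$
Since $y\alpha(y)\le8r$, this differs from $\psi_x(\theta)$ by at most $16r/x$. In turn, $\psi_x(\theta)$ differs from $\psi_x(Y)$ by at most $2r/x$.

For Type 3, put $D=b_i^{-1}\int_0^{b_i}p_t=\psi_x(Y)$.

In each case an estimator with mean $D$ gives (1). The target lies between zero and the probability that $i$ is shown. It is observable when $U\le\alpha_{\ell-1}$: in Type 2, Lemma 1(b) reveals whether $x_j^\ell+r\ge Y$ and, if so, reveals $x_j^\ell$. Finally,
$$|D-\psi_x(Y)|\le18r/x.\tag{B.2}$$

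**Prices for the leader: the estimator.** Let $m_0$ be the first level $m<\ell$ with $\alpha_m<1$, or $m_0=\ell$ if there is none. Since $\alpha_0=1$, we have $m_0\ge1$. For $m_0\le m\le\ell$, use the events
$$E_m=\{i\text{ is shown}\}\cap\{U\le\alpha_{m-1}\}.$$
In Type 1, their probabilities are conditional on $U'$. The first event is exactly the event that $i$ is shown.

Agent $i$ is always shown when $U>\alpha_\ell$. Hence $e_m-e_{m+1}=\alpha_{m-1}-\alpha_m$ for $m<\ell$, and these differences are known. The last probability is $\alpha_{\ell-1}-\kappa\alpha_\ell$ in Type 2 and $\alpha_{\ell-1}$ otherwise. It is known on $E_\ell$.

Take $D_\ell=D$ and
$$D_m=\psi_x(Y_m+r_m)-18r/x\qquad(m_0\le m<\ell).$$
On $E_m$, Lemma 1 supplies $F_m$, $S_m$ and $x_i^m$, which determine $Y_m$. By (4) and (B.2),
$$0\le D-D_m\le\frac{2r_m+36r}{x}\le\frac{7r_m}x.$$
For these $m$, we have $\alpha_m=8r_m/(BF_m)\ge8r_m/(Bx)$ and $\alpha_\ell\le\alpha_m/8$. Therefore
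$$Be_{m+1}\ge B(\alpha_m-\alpha_\ell)\ge7r_m/x.$$
Lemma 2 now gives the required $\hat D$.

Every price lies in $[(1-B)b_i,b_i]$, and (1) holds in every round for every realization. The mechanism is therefore $B$-bounded and ex-post truthful. ∎

## C Proof of Theorem 2: Regret

**Concentration.** Chernoff's bound and the inequality $\mathrm{KL}(p\|\mu)\ge(\sqrt p-\sqrt\mu)^2$ give
$$\mathbb P\Big(\big|\sqrt{\hat\mu_j^\ell}-\sqrt{\mu_j}\big|>r_\ell/2\Big)\le2e^{-n_\ell r_\ell^2/4}\le2T^{-4}.$$
The union of these events over agents and completed phases contributes $O(1)$ to the regret. We work on its complement, which is independent of $U,U'$.

By induction, $q_j^\ell\in J_\ell:=[\sqrt{\mu_j}-r_\ell,\sqrt{\mu_j}]$. Indeed, the point being clipped lies in $J_\ell$, and the induction hypothesis implies that the clipping interval meets $J_\ell$. Writing $\sigma_j=\sqrt{s_j}$, we obtain
$$\sigma_j-r_\ell\le x_j^\ell\le\sigma_j,\qquad F_\ell\ge\sigma_1-r_\ell,\qquad S_\ell\ge\sigma_2-r_\ell.$$
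An agent satisfying (i), including the leader, thus has $\Delta_j\le2(\sigma_1-\sigma_j)\le4r_\ell$. Likewise, (ii) implies $\gamma_j\le4r_\ell$.

**Bound the cost of finding the winner.** Phase $\ell+1\le L$ has $O(k\ln T/r_\ell^2)$ rounds. Those showing an agent with $\Delta_j\le4r_\ell$ cost $O(k\ln T/r_\ell)$ in total, and cost nothing unless $r_\ell\ge\delta/4$. Since $r_\ell>\varepsilon$ for $\ell<L$, the geometric sum is $O(k\ln T/\max\{\delta,\varepsilon\})$. Phase $L+1$ costs at most $4\varepsilon T$, and nothing if $\delta>4\varepsilon$.

**Bound the cost of pricing.** Suppose $\ell<L$ and $\Delta_j>4r_\ell$. Agent $j$ can then be shown in phase $\ell+1$ only in its reserved rounds, through (ii) or (iii). Since $\sigma_1\ge\Delta_j>4r_\ell$, we have $F_\ell\ge\sigma_1/2$. Sampling $j$ therefore requires $U\le16r_\ell/(B\sigma_1)$.

If also $\gamma_j>4r_\ell$, then (ii) fails and $S_\ell\ge\gamma_j/2$. Sampling then additionally requires $U'\le16r_\ell/\gamma_j$. In either case, the expected number of these impressions is at most
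$$n_{\ell+1}\,\frac{16r_\ell}{B\sigma_1}\,\min\Big\{1,\frac{16r_\ell}{\gamma_j}\Big\}=O\Big(\frac{\ln T}{B\sigma_1(\gamma_j+r_\ell)}\Big).$$
Moreover,
$$\sum_{\ell<L}\frac1{\gamma_j+r_\ell}\le\min\Big\{\frac2\varepsilon,\frac L{\gamma_j+\varepsilon}\Big\}.$$
Multiply by $\Delta_j$ and sum over $j$. Since $\Delta_j\le\sigma_1$ and $L=O(\ln T)$, this gives the second term of (5). On an arbitrary instance, the total is $O(\varepsilon T+k\ln T/\varepsilon)=O(\varepsilon T)$. ∎

## D Proof of Theorem 3

Constants here depend only on $a$, and $C$ is sufficiently large. We use Hoeffding's (1963) inequality: the mean of $n$ samples in $[0,1]$ deviates from its expectation by more than $z$ with probability at most $2e^{-2nz^2}$. This holds for independent samples and for sampling without replacement.

We first construct a mechanism that is truthful and rebate-free everywhere and has low regret when $\mu_1,\mu_2\ge a/2$. Throughout, $\{i,j\}=\{1,2\}$.

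**Allocation.** An *observation* of agent $j$ is the average of a batch of $\lceil C\ln T\rceil$ click entries, raised to $a/4$ if it is smaller. Observations are independent and identically distributed in $[a/4,1]$. If $\mu_j\ge a/2$, their mean is within $1/T$ of $\mu_j$.

Let $h_\ell=2^{-\ell}$. Phase $\ell$ reserves enough rounds for $\lceil Ch_\ell^{-2}\ln T\rceil$ observations of each agent, and phases continue until the horizon. Let $A_j^\ell$ be the average of these observations, whether or not they are seen. Put
$$M_j^1=A_j^1,\qquad M_j^\ell=\operatorname{clip}\big(A_j^\ell;[e^{-h_\ell}M_j^{\ell-1},e^{h_\ell}M_j^{\ell-1}]\big)\in[a/4,1].$$
Say that $i$ *dominates* at level $\ell$ if $b_iM_i^\ell>e^{2h_\ell}b_jM_j^\ell$. Domination persists at later levels, because $2h_\ell-2h_{\ell+1}=2h_{\ell+1}$.

An agent that dominates at level $\ell$ receives all of phase $\ell+2$. All other rounds go to their owners. The first two phases are free. In phase $\ell+2$, agent $i$ receives each round above a critical bid
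$$e^{\pm2h_\ell}\,b_jM_j^\ell/M_i^\ell,\tag{D.1}$$
with the minus sign for its own rounds. Charging (D.1) would satisfy (1).

**Observable prices.** Let $\tau$ be the first level at which $i$ dominates, or $\infty$ if there is none. Agent $j$ is observed through phase $\tau+1$. Charge (D.1) when $\ell\le\tau$. When $\ell>\tau$, replace $M_j^\ell$ by $M_j^{\tau+1}$. Domination at level $\tau+1$, together with $M_i^\ell\ge e^{h_\ell-h_{\tau+1}}M_i^{\tau+1}$, bounds this price by $b_ie^{h_\ell-h_{\tau+1}}\le b_i$.

Each click is independent of earlier phases. The expected shortfall relative to (D.1) is therefore
$$\mu_i\,\mathbb E\sum_{\ell>\tau}w_\ell(M_j^\ell-M_j^{\tau+1}),$$
where $w_\ell$ sums $e^{\pm2h_\ell}b_j/M_i^\ell$ over the rounds of phase $\ell+2$. These weights depend only on the bids and $i$'s observations, and their total is $O(Tb_j)$.

Given $\tau=m$ and all of $i$'s observations, $A_j^\ell$ has the same mean for every $\ell>m$. The shortfall thus equals $\mu_i\mathbb EX$, where
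$$X=\sum_{\ell>\tau}w_\ell\big[(M_j^\ell-A_j^\ell)-(M_j^{\tau+1}-A_j^{\tau+1})\big].$$

**Exact correction.** Let $\bar X$ be the average of $X$ over all permutations of each agent's observations from the completed phases. Exchangeability gives $\mathbb E\bar X=\mathbb EX$.

Fix the multisets of observations. By Hoeffding's inequality, all but a $T^{-4}$ fraction of permutations place every $A_j^\ell$ within a factor $e^{\pm h_\ell/3}$ of $j$'s overall mean. For these permutations no clipping of $M_j$ occurs, so $X=0$. Hence $|\bar X|=O(T^{-3}b_j)$ on every realization. Also, $\bar X=0$ unless $b_j>0$ and $b_i>ab_j/4$, since domination requires the latter inequality.

With probability $\nu=1/T$, replace the phased allocation by an *audit* that gives every round to its owner for free. An audit reveals $\bar X$.

In either mode, precede the phases by one lottery round. It shows $i$ with probability $p=b_i/(b_i+b_j)$, or $1/2$ if both bids vanish, at the deterministic price $\pi_0$ prescribed by (1). When $b_j>0$ and $b_i>ab_j/4$, we have $p\ge a/5$ and
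$$\Omega(b_j)\le\int_0^{b_i}\frac{ub_j}{(u+b_j)^2}\,du=p\,\pi_0\le\pi_0\le b_i/2.$$
The last inequality follows from concavity of $u/(u+b_j)$.

After an audit, add $(1-\nu)\bar X/(\nu p)$ to this price. The adjustment is $O(T^{-2}b_j)$ in absolute value, so the price remains in $[0,b_i]$ for large $T$. The lottery click is independent of $\bar X$. The expected extra payment is therefore $(1-\nu)\mu_i\mathbb EX$, exactly the shortfall.

For every $(b,\mu)$, expected payments now equal those prescribed by (1) for a monotone allocation. The mechanism is stochastically truthful and rebate-free.

**Regret.** Suppose $\mu_1,\mu_2\ge a/2$. Completed phases have $h_\ell\ge T^{-1/2}$. With probability $1-O(T^{-4})$, no clipping occurs and each $M_j^\ell$ is within a factor $e^{\pm h_\ell}$ of $\mu_j$.

Outside an audit, showing agent 2 in phase $\ell+2$ then requires $s_1\le e^{4h_\ell}s_2$, and hence $\delta\le4h_\ell$. That phase has $O(h_\ell^{-2}\ln^2T)$ rounds. Audits add $O(1)$ expected impressions, so $N_2=O(\delta^{-2}\ln^2T)$. The regret is $O(\min\{\delta T,\ln^2T/\delta\})$, which is also $O(\sqrt T\ln T)$.

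**Arbitrary click rates.** Begin by showing each agent $\lceil C\ln T\rceil$ times for free. If both empirical rates are at least $3a/4$, run the mechanism above on the remaining rounds. Otherwise, run the mechanism of Theorem 2 with $B=1$ and the smallest permitted $\varepsilon$.

This choice is independent of the bids and of later clicks, so truthfulness is preserved. If some rate is below $a/2$, the first branch has probability $O(1/T)$. If both rates are at least $a$, the second branch has probability $O(1/T)$. Both regret bounds follow. ∎
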